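# Exact Conditions for Classification-Calibration of Gamma-Phi Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gamma-Phi loss applies an outer function $\gamma$ to a sum of pairwise terms $\phi(v_y-v_j)$. Wang and Scott gave conditions on $\gamma$ and $\phi$ that make this loss classification-calibrated. We replace both conditions by weaker ones, which allow bounded $\gamma$, kinks, and certain critical points. We then prove that neither new condition can be weakened, for any number $k\ge3$ of classes, among functions with one-sided derivatives and $\phi'_+(0)<0$. No convexity is assumed. For a large smooth subfamily, we also give an explicit square-root excess risk bound whose constant does not depend on $k$.

## 1 Introduction

In multiclass classification, a pair $(X,Y)$ is drawn from a distribution on $\mathcal X\times[k]$, where $[k]=\{1,\dots,k\}$. A classifier $h$ is judged by its 01-risk $R_{01}(h)=\mathbb P(h(X)\ne Y)$. Learning algorithms usually fit a score function $f:\mathcal X\to\mathbb R^k$ by minimizing a surrogate risk $R_{\mathcal L}(f)=\mathbb E\,\mathcal L_Y(f(X))$, and then predict with $\arg\max\circ f$. Classification-calibration (CC) of $\mathcal L$ guarantees that approaching the optimal surrogate risk $R^*_{\mathcal L}$ forces the 01-risk to approach its optimum $R_{01}^*$ (Zhang, 2004; Tewari and Bartlett, 2007).

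Gamma-Phi losses come from multiclass boosting (Beijbom et al., 2014; Saberian and Vasconcelos, 2019), and many of them are nonconvex. Pires and Szepesvári (2016) suggested that CC holds whenever $\gamma$ is strictly increasing and $\phi$ is non-negative, non-increasing and differentiable with $\phi'(0)<0$. Wang and Scott (2023) refuted this suggestion and proved CC under stronger hypotheses. We determine which hypotheses are actually needed.

### 1.1 Our contributions

In informal terms, we prove the following.

1. **Theorem 3.4.** The loss is CC if $\gamma$ is *left dominant* and $\phi$ has *no trap*. These conditions are strictly weaker than those of Wang and Scott.
2. **Theorem 3.7.** A $\gamma$ that is not left dominant fails with some continuously differentiable $\phi$. A $\phi$ that has a trap fails with some $\gamma$ allowed by Wang and Scott. In particular, left dominance is the exact correction of the condition of Pires and Szepesvári.
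3. **Theorem 3.9.** Under regularity conditions, the excess 01-risk is at most an explicit constant, independent of $k$, times the square root of the excess surrogate risk. Wang and Scott (2023) posed the problem of finding a concrete excess risk bound.

### 1.2 Related works

**Sufficient conditions.** The closest result is that of Wang and Scott (2023), restated as Theorem 2.3. We reuse their idea of extracting a convergent subvector from a minimizing sequence, and the exchange and first-derivative arguments of Zhang (2004). Wang and Scott (2024) prove CC for totally regular relative-margin losses. That theorem requires a differentiable template whose partial derivatives are negative everywhere, which excludes kinks and critical points.

**Excess risk bounds.** The calibration functions of Pires and Szepesvári (2016) do not cover general Gamma-Phi losses. Mao et al. (2023a,b, 2024) obtain bounds for many $\gamma$ when $\phi$ is exponential. Awasthi et al. (2022) and Mohri and Zhong (2026) study particular $\phi$ when $\gamma$ is the identity. Theorem 3.9 lets both functions vary.

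### 1.3 Notations

Let $\Delta^k$ be the probability simplex, $\mathbf 1_A$ the indicator vector of a set $A$, and $z_+=\max\{z,0\}$. We write $\psi'_-$ and $\psi'_+$ for the left and right derivatives of a function $\psi$. It has a *convex kink* at $x$ if $\psi'_-(x)<\psi'_+(x)$.

## 2 Background

**Definition 2.1.** Let $\gamma:[0,\infty)\to[0,\infty)$ be non-decreasing and $\phi:\mathbb R\to[0,\infty)$ non-increasing. For a vector $\mathbf v$ of any length, put
$$s_y(\mathbf v)=\sum_{j\ne y}\phi(v_y-v_j).$$
The *Gamma-Phi loss* $\mathcal L=\mathcal L^{\gamma,\phi}$ on $\mathbb R^k$ has components $\mathcal L_y(\mathbf v)=\gamma(s_y(\mathbf v))$.

With $\phi(x)=e^{-x}$, the choices $\gamma(s)=\log(1+s)$ and $\gamma(s)=(s/(1+s))^2$ give the logistic and savage losses. The choice $\gamma(s)=s$ gives the pairwise comparison losses.

**Definition 2.2.** For $\mathbf p\in\Delta^k$, let $C_{\mathbf p}(\mathbf v)=\sum_yp_y\mathcal L_y(\mathbf v)$ and $C_{\mathbf p}^*=\inf_{\mathbf v}C_{\mathbf p}(\mathbf v)$. The loss is *classification-calibrated* if
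$$\inf\{C_{\mathbf p}(\mathbf v):v_y=\max\mathbf v\}>C_{\mathbf p}^*\qquad\text{whenever }p_y<\max\mathbf p.$$

**Theorem 2.3 (Wang and Scott, 2023).** The loss $\mathcal L^{\gamma,\phi}$ is CC under the following two conditions.

- (Gamma-PD): $\gamma$ is unbounded and continuously differentiable, with $\gamma'>0$ on $[0,\infty)$.
- (Phi-NDZ): $\phi$ is differentiable, $\phi'(0)<0$, and $\inf\phi=0$.

Our proofs do not rely on this theorem.

## 3 Main results

**Definition 3.1.** Let $\gamma,\phi$ be as in Definition 2.1. We call $\gamma$ *admissible* if it is continuous and has finite one-sided derivatives at every $s>0$. We call $\phi$ *admissible* if it has finite one-sided derivatives everywhere and $\phi'_+(0)<0$.

From now on, all $\gamma$ and $\phi$ are admissible. Note that $\phi$ is then continuous and $\phi(0)>0$.

**Definition 3.2.** The function $\gamma$ satisfies (Gamma-LD), for *left dominant*, if it is strictly increasing, has no convex kink, and at every $s>0$ with $\gamma'_-(s)=0$ satisfies
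$$\liminf_{h\downarrow0}\frac{\gamma(s+Kh)-\gamma(s)}{\gamma(s)-\gamma(s-h)}\le1\qquad\text{for every }K\ge1.\tag{1}$$

**Definition 3.3.** For $\ell\ge2$, $\boldsymbol\alpha\in\mathbb R^\ell$, $\mathbf a\in[0,\infty)^\ell$ and $A\subseteq[\ell]$, put
$$w_{ij}=a_i\phi'_+(\alpha_i-\alpha_j)-a_j\phi'_-(\alpha_j-\alpha_i),\qquad \operatorname{cut}(A)=\sum_{i\in A,\ j\notin A}w_{ij}.$$
The pair $(\boldsymbol\alpha,\mathbf a)$ is a *trap of size $\ell$* if
$$\alpha_1=\alpha_2=\max\boldsymbol\alpha,\qquad a_1>a_2,\qquad \operatorname{cut}(A)\ge0\ \text{ for all }A\subseteq[\ell].$$
The function $\phi$ satisfies (Phi-NT$_k$), for *no trap*, if it has no trap of size at most $k$.

This condition involves only first derivatives of $\phi$. For a given $\boldsymbol\alpha$, the existence of a trap is a finite linear feasibility problem in $\mathbf a$.

**Theorem 3.4.** Let $k\ge2$. If $\gamma$ satisfies (Gamma-LD) and $\phi$ satisfies (Phi-NT$_k$), then $\mathcal L^{\gamma,\phi}$ is classification-calibrated for $k$ classes.

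The following criteria, proved in Appendix A, decide the condition on $\phi$ in common cases.

**Proposition 3.5.**

1. If $\phi$ has no convex kink, then (Phi-NT$_k$) holds for all $k$. This covers every differentiable $\phi$.
2. If there is $c\in\mathbb R$ with $\phi'_-(-x)=e^{cx}\phi'_+(x)$ for all $x$, then (Phi-NT$_k$) holds for all $k$. This covers every $\phi$ for which $\phi(x)+\phi(-x)$ is constant.
3. Suppose $\phi$ has a convex kink at $x_0$, is differentiable at $0$ and at $-x_0$, and has $\phi'(-x_0)<0$. Then (Phi-NT$_3$) fails.

**Remark 3.6.** Theorem 2.3 follows from Theorem 3.4 and item 1. The newly allowed $\gamma$ include bounded functions with positive derivative on $(0,\infty)$, all admissible strictly increasing concave functions, and
$$\gamma(s)=\begin{cases}1-(1-s)^2,&s\le1,\\ 1+(s-1)^3,&s>1,\end{cases}$$
for which $\gamma'(1)=0$. The newly allowed $\phi$ include the truncated exponential $\min\{e^{-x},T\}$ with $T\ge1$, and the ramp $\min\{2,(1-x)_+\}$. Any of these $\gamma$ may be paired with any of these $\phi$. The hinge $(1-x)_+$ has a trap, by item 3.

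The savage loss, left open by Wang and Scott (2023), is also covered. Its calibration can alternatively be deduced from Mao et al. (2023b).

*Proof sketch of Theorem 3.4.* A failure of CC produces a finite minimizer, on a subset of the classes, at which two classes of unequal probability tie for the top score. If $\gamma'_->0$ at their common sum, linearizing $\gamma$ turns this minimizer into a trap. Otherwise, (1) shows that lowering the less probable class reduces the risk. Section 5 gives the details.

Both hypotheses of Theorem 3.4 have converses.

**Theorem 3.7.** Fix any $k\ge3$.

1. If $\gamma$ violates (Gamma-LD), there is a continuously differentiable admissible $\phi$ such that $\mathcal L^{\gamma,\phi}$ is not CC for $k$ classes. If $\gamma$ is unbounded, $\phi$ can be chosen to satisfy (Phi-NDZ).
2. If $\phi$ violates (Phi-NT$_k$), there is a convex $\gamma$ satisfying (Gamma-PD) such that $\mathcal L^{\gamma,\phi}$ is not CC for $k$ classes.

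**Remark 3.8.** For each $k\ge3$, we therefore have two equivalences:

- $\gamma$ gives a calibrated loss with every differentiable admissible $\phi$ if and only if (Gamma-LD) holds;
- $\phi$ gives a calibrated loss with every $\gamma$ satisfying (Gamma-PD) if and only if (Phi-NT$_k$) holds.

Consider any sufficient condition that constrains $\gamma$ and $\phi$ separately, and that accepts every $\gamma$ satisfying (Gamma-PD) and every differentiable admissible $\phi$. On admissible functions, it is a special case of Theorem 3.4.

We next give a quantitative result. The normalization $\phi(0)=1$ loses nothing, since a constant factor can be absorbed into $\gamma$.

**Theorem 3.9.** Let $\phi$ be log-concave with $\phi(0)=1$. Suppose $\phi$ and $\gamma$ are twice differentiable on $\mathbb R$ and $(0,\infty)$ respectively, with
$$\phi'<0,\qquad|\phi''|\le M|\phi'|,\qquad\gamma'>0,\qquad s|\gamma''(s)|\le N\gamma'(s).$$
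Put $\eta(s)=s\gamma'(s)$, $\ \bar\eta(s)=\sup_{u\ge s}\eta(u)$, $\ g=\gamma(1)-\gamma(\frac12)$, $\ m=|\phi'(0)|/M$, and
$$\kappa=\inf_{s\ge1}\frac{\eta(s)}{\min\{g,\bar\eta(s/4)\}},\qquad c=g\min\Big\{\frac12,\frac{m\kappa}{64N+96}\Big\}.$$
Then for every $k\ge2$, every distribution and every measurable $f$,
$$c\,\big(R_{01}(\arg\max\circ f)-R_{01}^*\big)^2\le R_{\mathcal L}(f)-R_{\mathcal L}^*.$$
Moreover, $c>0$ whenever $\eta(s)$ is monotone for all large $s$.

For example, $\phi$ may be exponential, logistic or sigmoid, and $\gamma(s)$ may be $s^q$ with $q>0$, $\log(1+s)$, or $(s/(1+s))^2$. The exponent $2$ cannot be lowered for this family. Indeed, the logistic loss with $\mathbf p=(\frac{1+t}2,\frac{1-t}2)$ has $C_{\mathbf p}(\mathbf 0)-C_{\mathbf p}^*\sim t^2/2$ as $t\to0$.

The hypotheses of Theorem 2.3 alone do not give any bound that is uniform in $k$.

**Proposition 3.10.** Let $\gamma(s)=s$, $\phi(x)=(1-x)_+^2$ and $k=n+2$. For $\mathbf p=(\frac13,\frac16,\frac1{2n},\dots,\frac1{2n})$ and $\mathbf v=(1,1,0,\dots,0)$, we have $C_{\mathbf p}(\mathbf v)-C_{\mathbf p}^*\le11/n$, although $v_2=\max\mathbf v$ and $p_1-p_2=\frac16$.

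Awasthi et al. (2022) state a square-root bound for this loss whose constant, as we recall it, does not involve $k$. The computation in Appendix A excludes such a constant.

## 4 Conditional risks and optimal ties

**Lemma 4.1.** If $v_i\le v_j$, then
$$s_i(\mathbf v)-s_j(\mathbf v)\ge\phi(0)-\phi(v_j-v_i)\ge0.$$
Exchanging $v_i$ and $v_j$ lowers $C_{\mathbf p}$ by $(p_i-p_j)(\mathcal L_i(\mathbf v)-\mathcal L_j(\mathbf v))$.

*Proof.* We have $\phi(v_i-v_j)\ge\phi(0)$, and $\phi(v_i-v_l)\ge\phi(v_j-v_l)$ for $l\ne i,j$. This gives the inequality. The exchange swaps $\mathcal L_i$ and $\mathcal L_j$ and leaves the other losses unchanged. ∎

For $2\le\ell\le k$ and weights $p_1,\dots,p_\ell\ge0$, define
$$b=(k-\ell)\inf\phi,\qquad F(\mathbf x)=\sum_{i=1}^\ell p_i\,\gamma\big(b+s_i(\mathbf x)\big),\qquad\mathbf x\in\mathbb R^\ell.\tag{2}$$
An *optimal tie* consists of such weights, with $p_1>p_2$, and a global minimizer $\boldsymbol\alpha$ of $F$ with $\alpha_1=\alpha_2=\max\boldsymbol\alpha$.

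**Proposition 4.2.** If an optimal tie exists, the loss is not CC. The converse holds when $\gamma$ is strictly increasing.

*Proof.* Given an optimal tie, normalize its weights and pad them with zeros to get $\mathbf p\in\Delta^k$. Then $C_{\mathbf p}(\mathbf v)\ge F(v_1,\dots,v_\ell)\ge F(\boldsymbol\alpha)$ for all $\mathbf v$. Also $C_{\mathbf p}(\boldsymbol\alpha,-t,\dots,-t)\to F(\boldsymbol\alpha)$ as $t\to\infty$. Hence CC fails at $y=2$.

Conversely, suppose CC fails. After relabeling and translating, we have $p_1>p_2$ and a sequence with $v_2^t=\max\mathbf v^t=0$ and $C_{\mathbf p}(\mathbf v^t)\to C_{\mathbf p}^*$. Pass to a subsequence along which $v_j^t\to\alpha_j\in[-\infty,0]$ for every $j$.

Suppose $\alpha_1<0$. By Lemma 4.1, $s_1(\mathbf v^t)-s_2(\mathbf v^t)\ge\epsilon$ for some $\epsilon>0$ and all large $t$. The sum $s_2(\mathbf v^t)$ lies in $[0,(k-1)\phi(0)]$, and on this interval $\gamma(s+\epsilon)-\gamma(s)$ has a positive minimum. Exchanging the first two scores then lowers the risk by a fixed positive amount, which is impossible. Thus $\alpha_1=\alpha_2=0$.

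Relabel the other classes so that the finite limits are $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)$. Fix $\mathbf x\in\mathbb R^\ell$ and let $\mathbf u^t=(\mathbf x,v^t_{\ell+1},\dots,v^t_k)$. The first $\ell$ terms of $C_{\mathbf p}(\mathbf u^t)$ and of $C_{\mathbf p}(\mathbf v^t)$ have sums tending to $F(\mathbf x)$ and $F(\boldsymbol\alpha)$ respectively. For $j>\ell$ with $p_j>0$, we claim that $\mathcal L_j(\mathbf u^t)-\mathcal L_j(\mathbf v^t)\to0$.

- If $\phi$ is bounded, the two sums $s_j$ stay bounded. Their difference is $\sum_{i\le\ell}[\phi(v_j^t-x_i)-\phi(v_j^t-v_i^t)]$, which tends to $0$ because each value of $\phi$ in it tends to $\sup\phi$. The claim follows from uniform continuity of $\gamma$ on compact sets.
- If $\phi$ is unbounded, both sums tend to infinity. Since $p_j\mathcal L_j(\mathbf v^t)$ stays bounded, $\gamma$ is bounded. Both losses then tend to $\sup\gamma$.

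Therefore $F(\mathbf x)-F(\boldsymbol\alpha)=\lim_t[C_{\mathbf p}(\mathbf u^t)-C_{\mathbf p}(\mathbf v^t)]\ge0$. ∎

The integral in the next lemma is the extension of a set function due to Lovász (1983).

**Lemma 4.3.** In the notation of Definition 3.3, as $\mathbf u\to\mathbf 0$,
$$\sum_ia_i\big(s_i(\boldsymbol\alpha+\mathbf u)-s_i(\boldsymbol\alpha)\big)=\int_{\mathbb R}\operatorname{cut}(\{i:u_i>\tau\})\,d\tau+o(\|\mathbf u\|).$$

*Proof.* A pair with $u_i\ge u_j$ contributes $w_{ij}(u_i-u_j)+o(\|\mathbf u\|)$ to the left side and $w_{ij}(u_i-u_j)$ to the integral. ∎

## 5 Proof of Theorem 3.4

Suppose the loss is not CC. Proposition 4.2 gives an optimal tie. Put $\sigma_i=b+s_i(\boldsymbol\alpha)$. Every class has another class with a score at least as large, so $\sigma_i\ge\phi(0)>0$. Also $\sigma_1=\sigma_2=:\sigma$.

**Case $\gamma'_-(\sigma)>0$.** Put $a_i=p_i\gamma'_-(\sigma_i)$, so that $a_1>a_2$. Since $\gamma$ has no convex kink,
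$$\gamma(\sigma_i+z)-\gamma(\sigma_i)\le\gamma'_-(\sigma_i)z+o(|z|)$$
for $z$ of either sign. For every $A\subseteq[\ell]$, Lemma 4.3 now gives
$$0\le F(\boldsymbol\alpha+h\mathbf 1_A)-F(\boldsymbol\alpha)\le h\operatorname{cut}(A)+o(h)\qquad(h\downarrow0).$$
Thus $(\boldsymbol\alpha,\mathbf a)$ is a trap, contradicting (Phi-NT$_k$).

**Case $\gamma'_-(\sigma)=0$.** Lower $\alpha_2$ by a small $u>0$, and put $h=|\phi'_+(0)|u/2$. The sum $s_1$ falls by at least $h$. Since $\phi$ has finite one-sided derivatives, $s_2$ rises by at most $Kh$ for some fixed $K\ge1$. No other sum rises. Minimality gives
$$p_1\big(\gamma(\sigma)-\gamma(\sigma-h)\big)\le p_2\big(\gamma(\sigma+Kh)-\gamma(\sigma)\big)$$
for all small $h>0$. The left side is positive, so $p_2>0$. The ratio in (1) is then at least $p_1/p_2>1$ for all small $h$, contradicting (Gamma-LD). ∎

## 6 Proof of Theorem 3.7: neither condition can be weakened

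By Proposition 4.2, it suffices to construct optimal ties. We use a standard smoothing device from variational analysis (compare Rockafellar and Wets, 1998, Chapter 8). A proof is in Appendix B.

**Lemma 6.1.** Let $r:[0,\infty)\to[0,\infty)$ be bounded, with $r(0)=0$ and $r(h)=o(h)$ as $h\downarrow0$. There is a convex, non-decreasing, continuously differentiable $\omega:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and satisfies $\omega\ge r$ on $[0,\infty)$.

### 6.1 The condition on $\gamma$

For a point $\sigma>0$ to be chosen, write $H(u)=\gamma(\sigma+u)-\gamma(\sigma)$ and $G(u)=-H(-u)$.

**Flat pieces and convex kinks.** Let $\sigma$ be a convex kink of $\gamma$, or an interior point of an interval on which $\gamma$ is constant. There are $\theta>1$ and $\epsilon\in(0,\sigma]$ such that
$$\theta H(-u)+H(u)\ge0\qquad\text{for }|u|\le\epsilon.$$
This is clear on a flat piece. At a kink, take $\theta>1$ with $\theta\gamma'_-(\sigma)<\gamma'_+(\sigma)$, and then take $\epsilon$ small.

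Let $\ell=2$, $(p_1,p_2)=(\theta,1)$ and
$$\phi(x)=\frac{\sigma-\epsilon}{k-1}+\epsilon(1-\tanh x).$$
Then $b+\phi(0)=\sigma$. With $u=\epsilon\tanh(x_1-x_2)$, we get $F(\mathbf x)-F(\mathbf 0)=\theta H(-u)+H(u)\ge0$. So $\boldsymbol\alpha=(0,0)$ gives an optimal tie.

**Failure of (1).** In the remaining case, $\gamma$ is strictly increasing and (1) fails at some $\sigma$ with $\gamma'_-(\sigma)=0$. Then $G(h)=o(h)$, and there are $K\ge1$, $\theta>1$ and $h_0\in(0,\sigma]$ with $H(Kh)\ge\theta^2G(h)$ on $[0,h_0]$. Put $\lambda=1-1/\theta$. For $h\in[0,h_0]$, it follows that
$$\delta_1\ge-h\ \text{ and }\ \delta_2\ge Kh\quad\Longrightarrow\quad\theta H(\delta_1)+H(\delta_2)\ge\lambda H(\delta_2).\tag{3}$$

*Construction of $\phi$.* Take $\epsilon>0$ small enough that $B:=3K\epsilon$ satisfies $6B\le h_0$. Choose a $C^1$ function $U$ on $[0,\infty)$ with $U(0)=0$ and
$$0\le U'\le B,\qquad U'=\epsilon\text{ on }[0,1],\qquad U'=B\text{ on }[2,3],\qquad\sup U\le U(3)+\epsilon.$$
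Then $\sup U\le3B$.

Choose $W\in[7KB,8KB]$ such that $\sigma_3:=\sigma+U(3)+2W$ has $\gamma'_+(\sigma_3)>0$. This is possible because a continuous function whose right derivative vanishes on an interval is constant there. It follows that there is $\beta>0$ with $\gamma(\sigma_3+h)-\gamma(\sigma_3)\ge\beta h$ on $[0,1]$. Set
$$\pi=\lambda H(B)/H(\sigma_3-\sigma)\in(0,1).$$
As $\epsilon\to0$, we have $H(\sigma_3-\sigma)\to0$ and $\gamma(\sigma_3+1)-\gamma(\sigma_3)\to H(1)>0$. We may therefore assume that $\epsilon$ was chosen so small that
$$\pi\big(\gamma(\sigma_3+1)-\gamma(\sigma_3)\big)\ge(\theta+1)H(B).\tag{4}$$

Let $r(z)=(\theta+1)G(\min\{7K\epsilon z,2\epsilon\})$ for $z\ge0$. Then $r(z)=o(z)$. Also $r\le(\theta+1)H(B)$, because $G(2\epsilon)\le H(2K\epsilon)$. Apply Lemma 6.1 to $r/(\pi\beta)$ to obtain $\omega$. Then
$$\pi\big(\gamma(\sigma_3+\omega(z))-\gamma(\sigma_3)\big)\ge r(z)\qquad(z\ge0).\tag{5}$$
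This follows from the choice of $\beta$ when $\omega(z)\le1$, and from (4) otherwise.

Choose a non-decreasing $C^1$ function $V_0$ on $[0,\infty)$ with $V_0(0)=0$, $V_0'(0)=\epsilon$ and $V_0=W$ on $[1,\infty)$. Put $V(x)=V_0(x)+\omega(x-3)$. For $x\ge0$, define
$$\phi(x)=\phi_0-U(x),\qquad\phi(-x)=\phi_0+V(x),\qquad\phi_0=\sup U+\frac{\sigma+U(3)-2\sup U}{k-1}.$$
This $\phi$ is $C^1$ and non-increasing, with $\phi'(0)=-\epsilon$. It is non-negative because $2\sup U\le6B\le\sigma$.

*Optimality.* Take $\ell=3$, weights $(\theta,1,\pi)$ and $\boldsymbol\alpha=(0,0,-3)$. The three values $b+s_i(\boldsymbol\alpha)$ are $\sigma,\sigma,\sigma_3$. The weights are decreasing, so by the exchange in Lemma 4.1 it suffices to compare $\boldsymbol\alpha$ with vectors satisfying $x_1\ge x_2\ge x_3$.

Write $x=x_1-x_2$ and $y=x_2-x_3$. The changes $\delta_i=s_i(\mathbf x)-s_i(\boldsymbol\alpha)$ are
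$$\delta_1=U(3)-U(x)-U(x+y),\qquad\delta_2=U(3)+V(x)-U(y),\qquad\delta_3=V(x+y)+V(y)-2W.$$
Thus $F(\mathbf x)-F(\boldsymbol\alpha)=T+T_3$, where
$$T=\theta H(\delta_1)+H(\delta_2),\qquad T_3=\pi\big(\gamma(\sigma_3+\delta_3)-\gamma(\sigma_3)\big).$$
Since $\sigma_3+\delta_3\ge\sigma$, we always have $T_3\ge-\lambda H(B)$. Put $z=x+y-3$ and $n=3-y$, so that $x=z+n$. When $y>2$, we have $\delta_3\ge\omega(z)\ge0$. There are four cases.

1. *$x\ge1$.* Here $\delta_1\ge-6B$ and $\delta_2\ge W-\epsilon\ge6KB$. By (3), $T\ge\lambda H(B)$.
2. *$x<1$ and $y\le2$.* Here $\delta_1\ge-\epsilon$ and $\delta_2\ge B\ge K\epsilon$. Again $T\ge\lambda H(B)$.
3. *$x<1$, $y>2$ and $n\ge3Kz_+$.* Then $0\le n<1$ and $x\le2n$. So $\delta_1\ge-\epsilon x-Bz_+\ge-3\epsilon n$ and $\delta_2\ge Bn=3K\epsilon n$. By (3), $T\ge0$. Also $T_3\ge0$.
4. *$x<1$, $y>2$ and $n<3Kz_+$.* Since $x\ge0$, we have $z>0$ and $x\le4Kz$. By Lemma 4.1,
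$$\delta_2\ge\delta_1\ge-\epsilon x-\min\{Bz,\epsilon\}\ge-\min\{7K\epsilon z,2\epsilon\}.$$
Hence $T\ge-r(z)$, while $T_3\ge r(z)$ by (5).

In every case $T+T_3\ge0$, so we have an optimal tie.

**Unbounded $\gamma$.** Run the relevant construction with $k$ replaced by $\ell$, so that $b=0$. The resulting weights are positive, and $|\alpha_i-\alpha_j|\le3$ for all $i,j$. Choose a non-negative, non-increasing $C^1$ function $\tilde\phi$ such that
$$\tilde\phi=\phi\text{ on }[-3,4],\qquad\tilde\phi\ge\phi\text{ on }(-\infty,-3],\qquad\inf\tilde\phi=0,\qquad(\min_ip_i)\,\gamma(\tilde\phi(-4))>F(\boldsymbol\alpha).$$
Let $\tilde F$ be the function (2) for $\tilde\phi$ and the original $k$. Its offset $b$ is again zero, so $\tilde F(\boldsymbol\alpha)=F(\boldsymbol\alpha)$. If $\max\mathbf x-\min\mathbf x\le4$, then $\tilde F(\mathbf x)\ge F(\mathbf x)\ge F(\boldsymbol\alpha)$. Otherwise the lowest class alone contributes more than $F(\boldsymbol\alpha)$. So the tie remains optimal, and $\tilde\phi$ satisfies (Phi-NDZ). This proves part 1. ∎

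### 6.2 The condition on $\phi$

Let $(\boldsymbol\alpha,\mathbf a)$ be a trap of the smallest possible size $\ell\le k$. The next lemma is proved in Appendix B.

**Lemma 6.2.** Every $a_j$ is positive. For every nonempty proper $A\subset[\ell]$, there are $i\in A$ and $j\notin A$ with $\phi'_-(\alpha_j-\alpha_i)<0$.

For $\mathbf u\in\mathbb R^\ell$, define
$$\delta_i(\mathbf u)=s_i(\boldsymbol\alpha+\mathbf u)-s_i(\boldsymbol\alpha),\qquad E(\mathbf u)=\sum_ia_i\delta_i(\mathbf u),\qquad\mu(\mathbf u)=\max_i\delta_i(\mathbf u).$$
An index minimizing $u_i$ has $\delta_i\ge0$, so $\mu\ge0$. For $h\ge0$, let
$$r(h)=\sup\{-E(\mathbf u):\mu(\mathbf u)\le h\}.$$
This function is non-negative, non-decreasing, and bounded by $\sum_ia_is_i(\boldsymbol\alpha)$.

**Lemma 6.3.** We have $r(h)=o(h)$ as $h\downarrow0$. In particular, $r(0)=0$.

*Proof.* Otherwise there are $\epsilon>0$, $h_t\downarrow0$ and $\mathbf u^t$ with $\mu(\mathbf u^t)\le h_t$ and $E(\mathbf u^t)<-\epsilon h_t$. Translate so that $\min\mathbf u^t=0$, and put $\nu_t=\min\{1,\max\mathbf u^t\}$. This is positive because $E(\mathbf u^t)\ne0$.

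Pass to a subsequence along which each $u_i^t/\nu_t$ converges in $[0,\infty]$. The set $A$ of indices with a positive limit is nonempty and proper. Take $i\in A$ and $j\notin A$ from Lemma 6.2.

Since $u_j^t=o(\nu_t)$ and $u_l^t\ge0$ for all $l$, each term of $s_j$ falls by at most $o(\nu_t)$. For large $t$, we have $u_j^t-u_i^t\le-c_1\nu_t$ with a fixed $c_1\in(0,1]$. Monotonicity and $\phi'_-(\alpha_j-\alpha_i)<0$ give $c_2>0$ such that
$$\phi(\alpha_j-\alpha_i-z)-\phi(\alpha_j-\alpha_i)\ge c_2z\qquad(0\le z\le1).$$
Hence $h_t\ge\delta_j(\mathbf u^t)\ge c_1c_2\nu_t-o(\nu_t)$.

It follows that $\nu_t=O(h_t)$, and so $\|\mathbf u^t\|=O(h_t)$. All cuts are non-negative, so Lemma 4.3 gives $E(\mathbf u^t)\ge-o(h_t)$. This is a contradiction. ∎

Apply Lemma 6.1 to $r/\min_ia_i$ to obtain $\omega$. Let $\tau_1<\dots<\tau_n$ be the distinct values among $\sigma_i=b+s_i(\boldsymbol\alpha)$. Define
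$$\gamma(s)=s+\sum_{q=1}^nd_q\,\omega(s-\tau_q),\qquad d_q=1+\sum_{q'<q}d_{q'}\,\omega'(\tau_q-\tau_{q'}).$$
Then $\gamma$ is convex, satisfies (Gamma-PD), and has $\gamma'(\tau_q)=d_q$. The function $\gamma-d_q\omega(\cdot-\tau_q)$ is also convex, with slope $d_q$ at $\tau_q$. Therefore
$$\gamma(\sigma_i+z)-\gamma(\sigma_i)\ge\gamma'(\sigma_i)\big(z+\omega(z)\big)\qquad(z\ge-\sigma_i).$$

Put $p_i=a_i/\gamma'(\sigma_i)$. Since $\sigma_1=\sigma_2$, we have $p_1>p_2$. For every $\mathbf u$,
$$F(\boldsymbol\alpha+\mathbf u)-F(\boldsymbol\alpha)\ge E(\mathbf u)+\sum_ia_i\,\omega(\delta_i(\mathbf u))\ge E(\mathbf u)+r(\mu(\mathbf u))\ge0.$$
This is an optimal tie, which proves part 2. ∎

## 7 Proof of Theorem 3.9: a bound independent of $k$

Rescaling the scores, we may assume $M=1$. Log-concavity gives $|\phi'|\ge m\phi$ on $[0,\infty)$, and hence $\inf\phi=0$. Shifting the argument by $h$ changes $|\phi'|$ by a factor of at most $e^{|h|}$. The same then holds for $\phi(x)=\int_x^\infty|\phi'|$. Multiplying $s$ by $e^{h}$ changes $\gamma'(s)$ by a factor of at most $e^{N|h|}$.

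Fix $\mathbf p$ and $\mathbf v$ with $p_1=\max\mathbf p$, $\ v_2=\max\mathbf v=0$ and $t=p_1-p_2>0$. Write
$$\mathcal E=C_{\mathbf p}(\mathbf v)-C_{\mathbf p}^*,\qquad s=1+\sum_{j\ge3}\phi(-v_j).$$
We show that $\mathcal E\ge ct^2$.

**Step 1: moving two scores.** We change $v_1$ and $v_2$ without increasing any other class's loss. Mao et al. (2023a) do this for exponential $\phi$ by preserving $\sum_je^{v_j}$. Define
$$\Psi(u,u')=\gamma\Big(\phi(u-u')+\sum_{j\ge3}\phi(u-v_j)\Big),$$
so that $\mathcal L_1(\mathbf v)=\Psi(v_1,v_2)$ and $\mathcal L_2(\mathbf v)=\Psi(v_2,v_1)$. Put
$$D=-\partial_1\Psi(0,0)+\partial_2\Psi(0,0),\qquad\Lambda=2N+2,\qquad\rho=\frac{t}{(8N+12)p_1}.$$
Then $D\ge m\eta(s)$ and $\Lambda\rho\le\frac14$. On $[-\rho,\rho]^2$, the positive functions $-\partial_1\Psi$ and $\partial_2\Psi$ stay within a factor $e^{\Lambda\rho}$ of their values at the origin.

If $v_1\le-\rho$, exchanging $v_1$ and $v_2$ gives
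$$\mathcal E\ge t\big(\Psi(-\rho,0)-\Psi(0,-\rho)\big)\ge tD\rho e^{-\Lambda\rho}\ge tD\rho/2.$$

If $v_1>-\rho$, raise $v_1$ by $\rho e^{-2\rho}$ and lower $v_2$ by $\rho$. Both scores stay in $[-\rho,\rho]$. For $j\ge3$, the first move raises $s_j$ by at most $\rho e^{-\rho}|\phi'(v_j)|$, and the second lowers it by at least that much. The loss $\mathcal L_1$ falls by at least $D\rho e^{-(\Lambda+2)\rho}$, and $\mathcal L_2$ rises by at most $D\rho e^{\Lambda\rho}$. Hence
$$\mathcal E\ge D\rho e^{\Lambda\rho}\big(p_1e^{-(4N+6)\rho}-p_2\big)\ge D\rho\big(t-(4N+6)\rho p_1\big)=tD\rho/2.$$

In both cases,
$$\mathcal E\ge\frac{m\,\eta(s)\,t^2}{(16N+24)p_1}.\tag{6}$$

**Step 2: raising the best class.** We claim that
$$\mathcal E\ge p_1g-2\bar\eta(s/4).\tag{7}$$
For $s\le2$ the right side is negative, because $g=\int_{1/2}^1\eta(u)\,du/u\le\bar\eta(s/4)$. So let $s>2$. Lemma 4.1 gives $s_j(\mathbf v)\ge s_2(\mathbf v)\ge s-1\ge s/2>1$ for all $j$.

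Raise $v_1$ to the value $u>0$ at which $\sum_{l\ne1}\phi(u-v_l)=\frac12$. This lowers $\mathcal L_1$ by at least $g$. For $j,l\ne1$ we have $v_j-u\le0\le u-v_l$, so log-concavity and $\phi(0)=1$ give
$$\phi(v_j-u)\,\phi(u-v_l)\le\phi(v_j-v_l).$$
Summing over $l\ne1$ yields $\phi(v_j-u)\le2(1+s_j(\mathbf v))$. The new value of $s_j$ is thus at most $5s_j(\mathbf v)$. Consequently $\mathcal L_j$ rises by at most $\bar\eta(s/4)\log5$, which proves (7).

**Step 3: conclusion.** If $\bar\eta(s/4)\le p_1g/4$, then (7) gives $\mathcal E\ge p_1g/2\ge gt^2/2$. Otherwise $\eta(s)\ge\kappa p_1g/4$, and (6) gives $\mathcal E\ge m\kappa gt^2/(64N+96)$. Thus $\mathcal E\ge ct^2$.

Apply this, after relabeling and translating, to the conditional distribution $\mathbf p(X)$ and the scores $f(X)$. The mean of $t$ is the excess 01-risk. The mean of $\mathcal E$ is the excess surrogate risk, because by continuity near-minimizers of $C_{\mathbf p(X)}$ can be selected measurably from $\mathbb Q^k$. Jensen's inequality gives the stated bound.

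It remains to check that $\kappa>0$ when $\eta$ is eventually monotone. If $\eta$ is eventually non-decreasing, then $\kappa\ge\inf_{s\ge1}\eta(s)/g>0$. If it is eventually non-increasing, then $\bar\eta(s/4)=\eta(s/4)\le4^N\eta(s)$ for large $s$. On the remaining compact range, $\eta(s)/g$ has a positive minimum. ∎

## 8 Discussion

Theorems 3.4 and 3.7 give the weakest separate conditions on admissible $\gamma$ and $\phi$ that guarantee CC, in the sense of Remark 3.8. They do not classify every individual pair, since a function that fails with one partner may succeed with another. For bounded $\gamma$, the partner in Theorem 3.7 may have $\inf\phi>0$.

Functions without finite one-sided derivatives and the case $\phi'_+(0)=0$ are not treated here. It would also be useful to characterize the losses that admit an excess risk bound uniform in $k$. Theorem 3.9 and Proposition 3.10 show that this is a strictly stronger property than calibration for every $k$, and that many common losses have it.

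## Appendix A. Omitted proofs from Section 3

*Proof of Proposition 3.5.* For items 1 and 2, suppose $\alpha_1=\alpha_2$ and $a_1>a_2$. We find a negative cut.

**Item 1.** Since $\phi'_+\le\phi'_-$, we have $w_{12}\le(a_1-a_2)\phi'_+(0)<0$. For $j\ge3$ and $d=\alpha_1-\alpha_j$,
$$w_{1j}+w_{j2}=\big[a_1\phi'_+(d)-a_2\phi'_-(d)\big]+a_j\big[\phi'_+(-d)-\phi'_-(-d)\big]\le0.$$
Therefore
$$\operatorname{cut}(\{1\})+\operatorname{cut}([\ell]\setminus\{2\})=2w_{12}+\sum_{j\ge3}(w_{1j}+w_{j2})<0.$$

**Item 2.** The hypothesis plays the role of detailed balance for a Markov chain. With $\beta_i=a_ie^{-c\alpha_i}$, it gives
$$w_{ij}=\phi'_+(\alpha_i-\alpha_j)\,e^{c\alpha_i}(\beta_i-\beta_j).$$
The set $A=\{i:\beta_i\ge\beta_1\}$ contains $1$ but not $2$. Every term of $\operatorname{cut}(A)$ is non-positive, and $w_{12}<0$.

**Item 3.** Choose $\beta>0$ with $\phi'_-(x_0)<\beta\phi'(-x_0)<\phi'_+(x_0)$. Let $\boldsymbol\alpha=(0,0,-|x_0|)$. Take $\mathbf a=(1,1,\beta)$ if $x_0>0$, and $\mathbf a=(\beta,\beta,1)$ if $x_0<0$. Then $w_{12}=w_{21}=0$, while $w_{i3}$ and $w_{3i}$ are positive for $i=1,2$. So every nonempty proper subset has a positive cut. This remains true after a small increase of $a_1$, which produces a trap. ∎

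*Proof of Proposition 3.10.* We have $C_{\mathbf p}(\mathbf v)=(n+8)/2$. Take any $\mathbf x\in\mathbb R^k$, translated so that $\sum_{j\ge3}x_j=0$, and write $x_i=1+u_i$ for $i=1,2$. Jensen's inequality over the last $n$ classes gives
$$C_{\mathbf p}(\mathbf x)\ge\frac{n-1}2+\sum_{i=1}^2\Big[np_i\,\phi(1+u_i)+\tfrac12\phi(-1-u_i)\Big]+\tfrac13\phi(u_1-u_2)+\tfrac16\phi(u_2-u_1).$$
The tangent bounds $\phi(z)\ge1-2z$ and $\phi(-1-z)\ge4+4z$ then yield
$$C_{\mathbf p}(\mathbf x)-C_{\mathbf p}(\mathbf v)\ge\tfrac53u_1+\tfrac n3(-u_1)_+^2+\tfrac73u_2+\tfrac n6(-u_2)_+^2\ge-\frac{25}{12n}-\frac{49}{6n}\ge-\frac{11}n.\qquad∎$$

## Appendix B. Omitted proofs from Section 6

*Proof of Lemma 6.1.* Let $e(h)=\sup_{0<u\le h}r(u)/u$ and $e(0)=0$. This function is finite and non-decreasing, and tends to $0$ at $0$. For $h>0$, put
$$\bar e(h)=\int_1^2e(hu)\,du=\frac1h\int_h^{2h}e,$$
and put $\bar e(0)=0$. Then $\bar e$ is continuous and non-decreasing, with $e(h)\le\bar e(h)\le e(2h)$.

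Define $\omega(h)=\int_0^{2h}\bar e$ for $h\ge0$, and $\omega(h)=0$ otherwise. This function is convex, non-decreasing and $C^1$. For $h\ge0$, it satisfies $\omega(h)\ge h\bar e(h)\ge r(h)$. ∎

*Proof of Lemma 6.2.* First, $a_2>0$, since otherwise $\operatorname{cut}([\ell]\setminus\{2\})\le a_1\phi'_+(0)<0$.

Suppose that some nonempty proper $A$ has $a_j\phi'_-(\alpha_j-\alpha_i)=0$ for all $i\in A$ and $j\notin A$. Every term $w_{ij}$ of $\operatorname{cut}(A)$ then equals $a_i\phi'_+(\alpha_i-\alpha_j)\le0$. Since the cut is non-negative, all these terms vanish. As $a_1,a_2>0$ and $\phi'_+(0)<0$, the indices $1$ and $2$ lie on the same side of the cut. Call that side $S$.

For $A'\subseteq S$, the cut of $A'$ computed within $S$ equals $\operatorname{cut}(A')$ if $S=A$, and equals $\operatorname{cut}(A\cup A')$ if $S=[\ell]\setminus A$. So the restriction to $S$ is a smaller trap, a contradiction.

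Every nonempty proper $A$ therefore has $i\in A$ and $j\notin A$ with $a_j\phi'_-(\alpha_j-\alpha_i)<0$. Taking $A=[\ell]\setminus\{j\}$ shows that $a_j>0$ for each $j$. ∎
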